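\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{dg}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand\bzero{\mathbf{0}} \newcommand\bone{\mathbf{1}}
\newcommand\ba{\mathbf{a}} \newcommand\bb{\mathbf{b}} \newcommand\bd{\mathbf{d}}
\newcommand\be{\mathbf{e}} \newcommand\bef{\mathbf{f}} \newcommand\bh{\mathbf{h}}
\newcommand\bk{\mathbf{k}} \newcommand\bp{\mathbf{p}} \newcommand\bs{\mathbf{s}}
\newcommand\bv{\mathbf{v}} \newcommand\bw{\mathbf{w}} \newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}} \newcommand\bz{\mathbf{z}}
\newcommand\bA{\mathbf{A}} \newcommand\bB{\mathbf{B}} \newcommand\bF{\mathbf{F}}
\newcommand\bG{\mathbf{G}} \newcommand\bI{\mathbf{I}} \newcommand\bJ{\mathbf{J}}
\newcommand\bM{\mathbf{M}} \newcommand\bZ{\mathbf{Z}}
\newcommand\bell{\boldsymbol{\ell}} \newcommand\bkap{\boldsymbol{\kappa}}
\newcommand\bpi{\boldsymbol{\pi}} \newcommand\bphi{\boldsymbol{\phi}}
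\newcommand\bchi{\boldsymbol{\chi}}
\newcommand\vhv{\mathbf{v}_{\mathrm{hv}}} \newcommand\ulv{\underline{\mathbf{v}}}
\newcommand\olv{\overline{\mathbf{v}}} \newcommand\ud{\underline{d}}
\newcommand\mcC{\mathcal{C}} \newcommand\mcK{\mathcal{K}}
\newcommand\mcP{\mathcal{P}} \newcommand\mcV{\mathcal{V}}
\allowdisplaybreaks

\begin{document}
\title{Z-bus Solvers for Direct Current Networks\\ Near the Loadability Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Z-bus method solves the power flow (PF) equations of a direct current (DC) network with a single matrix factorization. When constant-power loads and generators coexist, its known convergence conditions may cover only a small part of the solvable injections. This work replaces them with solvability itself, or nearly so. For any network without constant-current loads and any amount of generation, the unmodified Z-bus iterates, started at the no-load voltages, are shown to converge to the high-voltage solution for all loads up to 96\% of the loadability limit. An energy function safeguard, active during finitely many iterations only, extends the guarantee to 100\%. With a diagonal shift that does not depend on the power injections, the safeguarded method handles arbitrary ZIP loads: it finds the high-voltage solution if some solution meets a prescribed lower voltage limit, and stops after finitely many iterations otherwise. The analysis rests on concave functions of the whole history of iterates at a bus, which obey a minimum principle over the network regardless of the signs of the injections.
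\end{abstract}

\section{Introduction}\label{sec:intro}
DC feeders and microgrids host converter-interfaced loads next to photovoltaics and batteries. In steady state many of these devices behave as constant-power injections, of either sign. Planning studies solve the resulting PF equations for numerous injection scenarios over the same network. The Z-bus method suits this task because its matrix is factorized only once. One would then like to know that it succeeds whenever the scenario can be served.

Solvability is by now well understood. Matveev \emph{et al.} show, under a genericity assumption, that a solvable network has a high-voltage solution, which is the limit of a monotone differential equation~\cite{Matveev}. For networks without constant-current loads, Jeeninga \emph{et al.} characterize the solvable injections through a linear matrix inequality and reach the high-voltage solution through an initial value problem~\cite{JeeningaI}, \cite{JeeningaII}. These results allow injections of both signs, but they do not concern the Z-bus iterates.

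Guarantees for the Z-bus method are of two kinds. Without constant-power generation the Z-bus mapping is monotone, so its iterates decrease to the high-voltage solution whenever one exists; see~\cite{TK}, \cite{Liu18}, \cite{Liu20} for arguments of this kind. Generation destroys monotonicity, and one turns to contraction arguments~\cite{Bolognani}, \cite{Wang}, \cite{Bazrafshan}, \cite{Garces}. Our starting point is the theorem of Taheri and Kekatos for DC networks with ZIP loads, which bounds a norm of the constant-power injections~\cite[Th.~3]{TK}. Todescato obtains a less conservative estimate by treating positive and negative loads separately~\cite{Todescato}. Cui and Sun replace the Banach theorem by a complex-analytic argument, and their condition dominates several earlier ones~\cite{CuiSun}. We are not aware of a guarantee that covers a fixed fraction of the loadability limit for all networks and generation profiles.

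This work makes three contributions:
\renewcommand{\labelenumi}{\emph{c\arabic{enumi})}}
\begin{enumerate}
\item Section~\ref{sec:Zbus} contains the main result. Without constant-current loads, the unmodified Z-bus method converges to the high-voltage solution provided the network remains solvable when its loads grow by a factor of $25/24$. Generation, topology, and network size are unrestricted.
\item Section~\ref{sec:energy} adds a line search and a diagonal shift. For arbitrary ZIP loads, the resulting solver converges if and only if a solution exists above a prescribed voltage limit. Unlike \cite[Ths.~2 and 3]{TK}, it places no bound on currents or powers.
\item Section~\ref{sec:contraction} complements these results for the unmodified method under constant-current loads. It extends \cite[Th.~3]{TK} by removing generation from its condition.
\end{enumerate}
Section~\ref{sec:tests} compares the guarantees on small networks. All proofs are in the appendices.

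Boldface lowercase (uppercase) letters denote vectors (matrices) indexed by buses. Products, quotients, squares, logarithms, maxima, and inequalities of vectors are entry-wise, and $\bx\gneq\bzero$ means $\bx\geq\bzero$ and $\bx\neq\bzero$. We write $\bx_\pm:=\max\{\pm\bx,\bzero\}$ and $\|\bx\|_{\bB}^2:=\bx^\top\bB\bx$, while $\diag(\bx)$ is the diagonal matrix built from $\bx$. The $t$-th iterate is $\bv_t$ and its $n$-th entry is $v_{t,n}$.

\section{DC Power System Modeling}\label{sec:model}
We adopt the model of~\cite{TK}. The buses of a connected network are split into a non-empty set $\mcV$ of buses with fixed positive voltages and the set $\mcP$ of remaining buses. Line $(n,m)$ has conductance $g_{nm}>0$, and $g_{nm}=0$ if there is no such line. Bus $n\in\mcP$ draws the current $g_n^ov_n+i_n^o+p_n/v_n$, where $g_n^o\geq 0$. The power $p_n$ is positive for loads and negative for generators. For $n,m\in\mcP$ with $n\neq m$, define
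\[
G_{nn}:=g_n^o+\sum_{j\in\mcP\cup\mcV}g_{nj},\qquad G_{nm}:=-g_{nm},\qquad k_n:=\sum_{j\in\mcV}g_{nj}v_j-i_n^o .
\]
A \emph{PF solution} is a vector $\bv>\bzero$ satisfying
\begin{equation}\label{eq:pf}
\bF(\bv):=\bG\bv+\bp/\bv-\bk=\bzero .
\end{equation}
Matrix $\bG$ is positive definite. We set $\bZ:=\bG^{-1}$ and $\bd:=\bZ\bk$. The equations decouple over the connected components of the graph induced by $\mcP$, so we take this graph to be connected. A network without constant-current loads has $\bk\gneq\bzero$.

Two standard facts will be used for symmetric matrices $\bB$ having the same off-diagonal entries as $\bG$. First, if $\bB\succ\bzero$, all entries of $\bB^{-1}$ are positive~\cite[Ch.~6]{BP}. Second, for every $\bz>\bzero$, expanding the products verifies that
\begin{equation}\label{eq:ground}
\ba^\top\bB\bb=\sum_{n<m}g_{nm}z_nz_m\Big(\frac{a_n}{z_n}-\frac{a_m}{z_m}\Big)\Big(\frac{b_n}{z_n}-\frac{b_m}{z_m}\Big)+\sum_n(\bB\bz)_n\frac{a_nb_n}{z_n}
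\end{equation}
with sums over $\mcP$. Hence $\bB\bz\geq\bzero$ implies $\bB\succeq\bzero$, and $\bB\bz\gneq\bzero$ implies $\bB\succ\bzero$.

The next lemma is essentially known~\cite{Matveev}, \cite{JeeningaII}. Appendix~\ref{app:A} proves it in the form needed here.

\begin{lemma}\label{le:hv}
If $\bF(\bw)\leq\bzero$ for some $\bw>\bzero$, there is a PF solution $\vhv$ such that $\vhv\geq\bw$ for every such $\bw$. Moreover, $\bJ:=\bG-\diag(\bp/\vhv^2)\succeq\bzero$.
\end{lemma}

We call $\vhv$ the \emph{high-voltage solution}. The lemma also shows that a solvable network stays solvable when entries of $\bp$ decrease.

\section{Z-bus Method}\label{sec:Zbus}
The Z-bus method iterates
\begin{equation}\label{eq:Zbus}
\bv_{t+1}=\bh(\bv_t):=\bd-\bZ(\bp/\bv_t).
\end{equation}
Our main result, shown in Appendix~\ref{app:B}, ties its convergence to solvability.

\begin{theorem}\label{th:main}
Let $\bk\gneq\bzero$, let $\bp$ have entries of any sign, and initialize \eqref{eq:Zbus} at $\bv_0=\bd$.
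\begin{itemize}
\item[i)] If a PF solution exists, the iterates stay in a compact set of positive vectors, and they cannot converge to any point other than $\vhv$.
\item[ii)] If a PF solution exists for the injections $\frac{25}{24}\bp_+-\bp_-$, the iterates converge to $\vhv$. The step lengths $\|\bv_{t+1}-\bv_t\|_{\bG}$ are non-increasing. Convergence is linear, with asymptotic ratio at most the spectral radius of $\bZ\diag(\bp/\vhv^2)$, which is less than one.
\end{itemize}
\end{theorem}

To interpret claim \emph{ii)}, fix the generation and scale the loads along any pattern. The method is then guaranteed to succeed up to $24/25=96\%$ of the largest solvable scaling. The hypothesis involves only the problem data, and can be tested through~\cite[Th.~3.22]{JeeningaI}.

The theorem follows from four lemmas. The first two are stated for a more general iteration, needed in Section~\ref{sec:energy}. Given a shift $\bs\geq\bzero$ and step sizes $\theta_t\in(0,1]$, let $\bA:=\bG+\diag(\bs)$ and
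\begin{equation}\label{eq:general}
\by_t:=\bA^{-1}(\bk+\bs\bv_t-\bp/\bv_t),\qquad \be_t:=\by_t-\bv_t,\qquad \bv_{t+1}:=\bv_t+\theta_t\be_t .
\end{equation}
Note that $\bA\be_t=-\bF(\bv_t)$, and that $\bs=\bzero$ with $\theta_t=1$ gives \eqref{eq:Zbus}.

\begin{lemma}\label{le:compare}
Let $\bw$ be a PF solution with $\bA\bv_0\geq\bk+2\bs\bw\gneq\bzero$. For any step sizes, all $\bv_t$ and $\by_t$ in \eqref{eq:general} are positive, and for all $t'>t\geq 0$
\begin{align}
2\bv_t\by_t&\geq\bw^2,\label{eq:product}\\
\sum_{j=t}^{t'-1}\theta_j\big(\by_j^2/\bw^2-\bone\big)&\geq\log(\bv_{t'}/\bv_t)-\bone.\label{eq:window}
\end{align}
\end{lemma}

Lemma~\ref{le:compare} takes the place of monotonicity. With generators present, individual iterates can fall far below a solution. By \eqref{eq:window}, they nevertheless dominate it on average, at every bus. The proof in Appendix~\ref{app:A} builds a concave function of the history of a bus whose derivative vanishes in the direction in which a constant-power injection moves that history. The sign of the injection thus becomes irrelevant. The use of concavity follows the invariant-set principle for weakly coupled elliptic systems~\cite{Weinberger}, with the iteration index labeling the components of the system.

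\begin{lemma}\label{le:limit}
Consider \eqref{eq:general} with $\bv_0>\bzero$.
\begin{itemize}
\item[i)] If \eqref{eq:product} holds at all $t$ for some vector $\bw>\bzero$ with $\bk+2\bs\bw\gneq\bzero$, then all $\bv_t$ and $\by_t$ lie in a compact box of positive vectors.
\item[ii)] If the hypotheses of Lemma~\ref{le:compare} hold for $\bw=\vhv$, $\inf_t\theta_t>0$, and $\be_t\to\bzero$, then $\bv_t\to\vhv$.
\end{itemize}
\end{lemma}

It remains to exclude sustained oscillations. The next lemma converts a loading margin into a spectral margin at the solution. The one after it carries that margin from the solution to every iteration.

\begin{lemma}\label{le:margin}
If $\bk\gneq\bzero$ and a PF solution exists for the injections $\frac{25}{24}\bp_+-\bp_-$, then $\vhv$ exists for the injections $\bp$ and
\begin{equation}\label{eq:margin}
\diag(\bp/\vhv^2)\preceq\tfrac23\bG .
\end{equation}
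\end{lemma}

\begin{lemma}\label{le:secant}
If $\bk\gneq\bzero$ and \eqref{eq:margin} holds, the iterates of \eqref{eq:Zbus} initialized at $\bd$ satisfy $\diag\big(\bp/(\bv_t\bv_{t+1})\big)\preceq\bG$ for all $t$.
\end{lemma}

The loading margin enters Theorem~\ref{th:main} only through \eqref{eq:margin}, so its conclusions hold under that weaker condition too. By Lemma~\ref{le:hv}, every solvable network satisfies \eqref{eq:margin} with $1$ in place of $2/3$.

\section{Energy Function-Based Solver}\label{sec:energy}
Theorem~\ref{th:main} leaves out the last 4\% of loading, as well as constant-current loads that make entries of $\bk$ negative. This section covers both. Consider the counterpart in voltage coordinates of the energy function in~\cite{TK},
\[
E(\bv):=\tfrac12\bv^\top\bG\bv-\bk^\top\bv+\bp^\top\log\bv .
\]
Since $\nabla E=\bF$, the vector $\be_t$ is a descent direction, and $\theta_t$ can be selected by backtracking in the manner of Armijo~\cite{Armijo}. Descent alone is not enough, because $E$ is unbounded below as soon as one entry of $\bp$ is positive, and it may have many stationary points. Lemma~\ref{le:compare} keeps the iterates away from both zero voltages and low-voltage solutions.

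Fix a lower voltage limit $\ulv>\bzero$ and any shift $\bs\geq\bzero$ such that
\begin{equation}\label{eq:shift}
\bk+2\bs\ulv\gneq\bzero .
\end{equation}
Such a shift always exists. Every PF solution $\bv\geq\ulv$ satisfies $\bv=\bh(\bv)\leq\olv:=\max\{\ulv,\bd+\bZ(\bp_-/\ulv)\}$. Initialize at $\bv_0:=\bA^{-1}(\bk+2\bs\olv)>\bzero$, and repeat for $t=0,1,\ldots$:
\begin{itemize}
\item[\emph{s1)}] Compute $\by_t$ and $\be_t$ from \eqref{eq:general}. Stop unless $2\bv_t\by_t\geq\ulv^2$.
\item[\emph{s2)}] Set $\bv_{t+1}=\bv_t+\theta_t\be_t$, where $\theta_t$ is the largest $\theta\in\{1,\frac12,\frac14,\ldots\}$ for which
\[
E(\bv_t+\theta\be_t)\leq E(\bv_t)-\theta\min\big\{\tfrac12\|\be_t\|_{\bA}^2,\|\be_t\|_{\bA}^3\big\}.
\]
\item[\emph{s3)}] Stop unless $\sum_{j=0}^t\theta_j(\by_j^2/\ulv^2-\bone)\geq\log(\bv_{t+1}/\bv_0)-\bone$.
\end{itemize}

\begin{theorem}\label{th:exact}
Let $\bk$ and $\bp$ have entries of any sign.
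\begin{itemize}
\item[i)] If a PF solution $\bv\geq\ulv$ exists, the solver never stops, $\bv_t\to\vhv$, and $\theta_t=1$ for all but finitely many $t$. Convergence is linear if $\bJ$ is nonsingular.
\item[ii)] Otherwise, the solver stops after finitely many iterations.
\end{itemize}
\end{theorem}

Theorem~\ref{th:exact} is proved in Appendix~\ref{app:C}. If $\bk\gneq\bzero$, one can take $\bs=\bzero$. Then $\bv_0=\bd$, and $\ulv$ appears only in the stopping tests. Once these tests are dropped, the solver is \eqref{eq:Zbus} with finitely many shortened steps, and it converges to $\vhv$ for \emph{every} solvable $\bp$, including those at the loadability limit.

Shifting a fixed-point iteration is a classical way to make it monotone~\cite{Sattinger}. Here that would call for $\bs\geq\bp_-/\ulv^2$, which grows with generation. Condition \eqref{eq:shift} does not involve $\bp$, so the same $\bA$ serves all power injection scenarios.

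\section{Contraction Mapping}\label{sec:contraction}
We now return to the unmodified iterations \eqref{eq:Zbus} with an arbitrary $\bk$. A contraction argument tolerates any amount of generation if distances are measured in Thompson's metric~\cite{Thompson} above a voltage floor $\bell$, namely
\[
\delta(\bv,\bv'):=\big\|\log(\bv-\bell)-\log(\bv'-\bell)\big\|_\infty .
\]

\begin{theorem}\label{th:contraction}
Let $\bell>\bzero$ satisfy
\begin{equation}\label{eq:floor}
\bell\leq\bd-\bZ(\bp_+/\bell),
\end{equation}
and assume that $\bp_-\neq\bzero$ or that \eqref{eq:floor} is strict in all entries. Define $\bb:=\bd+\bZ(\bp_-/\bell)$ and $\ba:=\bd-\bZ(\bp_+/\bell)+\bZ(\bp_-/\bb)$. Then $\vhv$ exists, lies in $[\ba,\bb]$, and is the only PF solution $\bv\geq\bell$. For every $\bv_0\geq\bell$ and $t\geq2$, the iterates of \eqref{eq:Zbus} satisfy
\[
\delta(\bv_{t+1},\vhv)\leq\alpha\,\delta(\bv_t,\vhv),\qquad \alpha:=\max_n\max\Big\{\frac{\ell_n}{a_n},\,1-\frac{\ell_n}{b_n}\Big\}<1 .
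\]
\end{theorem}

The proof is in Appendix~\ref{app:D}. To compare with \cite[Th.~3]{TK} in the physical case $\bd>\bzero$, let $\ud:=\min_nd_n$ and $\beta:=\|\bZ\|_q\|\bp\|_q$. That theorem gives convergence on the ball $\|\bv-\bd\|_q\leq R$ if $0<R\leq\ud$, $R(\ud-R)\geq\beta$, and $(\ud-R)^2>\beta$. If the second condition holds with equality, the third gives $\ud-R>R$, so a slight increase of $R$ makes the second strict. Then $\bell:=\bd-R\bone$ is positive and $\|\bZ(\bp_+/\bell)\|_\infty\leq\beta/(\ud-R)<R$, so \eqref{eq:floor} holds strictly. Theorem~\ref{th:contraction} therefore covers the same cases, replaces the ball by the larger set $\bv\geq\bell$, and drops the bound on $\bp_-$.

\section{Test Cases}\label{sec:tests}
The following cases can be verified by hand. In each of them, bus $0$ is held at 1~pu.

The first case measures the gain over earlier conditions. Take the feeder $0$--$1$--$2$ with $g_{01}=1$, $g_{12}=M^2$ for some $M\geq2$, and only constant-power injections. Then $\bd=\bone$, and all entries of $\bZ$ equal $1$ except for $Z_{22}=1+M^{-2}$. Let $p_1=-M$ and $0\leq p_2\leq M-1$. For $p_2=M-1$, the voltages $(1,1-1/M)$ solve \eqref{eq:pf}. Theorem~\ref{th:main} thus covers all $p_2\leq0.96(M-1)$, and Theorem~\ref{th:exact} covers the whole range. The conditions of \cite[Th.~3]{TK} require $\beta\leq1/4$ and fail throughout. The condition of \cite[Th.~3.1]{CuiSun} requires $\|\bZ(\bp_++\bp_-)\|_\infty-\|\bZ\bp\|_\infty\leq1$, and hence $p_2\leq1/2$. Any guarantee that needs the load to be servable without the generator, such as Theorem~\ref{th:contraction}, requires $p_2<1/4$. These ranges are a vanishing fraction of the solvable one as $M$ grows.

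The second case shows that Theorem~\ref{th:main} fails if $\bk\gneq\bzero$ is relaxed to $\bd>\bzero$. On the same feeder let $g_{01}=g_{12}=1$ and $i_2^o=0.45$, so that $\bd=(0.55,0.1)$. The voltages $(2,1)$ solve \eqref{eq:pf} for the injections $(-4,0.55)$, so $\bp=(-4,0.5)$ has the required margin. Yet $h_2(\bd)=0.1+4/0.55-10<0$.

The third case shows that the factor $2$ in \eqref{eq:shift} cannot be increased if unit steps are to be locally convergent. Let $\mcP$ be a single bus with PF solution $w$. The derivative of $y_t$ with respect to $v_t$ at $w$ equals
\[
\frac{s+p/w^2}{G+s}=-1+\frac{k+2sw}{(G+s)w},
\]
so $w$ is repelling when $k+2sw<0$. This explains the failure of the Z-bus method in two-bus case \emph{d)} of~\cite{TK}, where $G=11$, $k=-10$, $p=-5$, and $w\approx0.359$. Theorem~\ref{th:exact} solves that case with $\underline{v}=0.3$ and $s=17$.

\section{Conclusions}\label{sec:conclusions}
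In DC networks without constant-current loads, the unmodified Z-bus method finds the high-voltage solution up to 96\% of the loadability limit under any generation. With a line search and a shift independent of the power injections, it decides solvability above a given voltage limit for arbitrary ZIP loads. Two questions remain. We have not shown that the unmodified iterates converge in the last 4\% of loading, only that they stay positive and bounded and cannot converge to another solution. In addition, the rates in Theorems~\ref{th:main} and \ref{th:exact} are asymptotic, and we give no bound on the total number of iterations.

\appendices

\section{}\label{app:A}
Throughout the appendices, \emph{homogeneous} means positively homogeneous of degree one. If $\Psi$ is differentiable, concave, and homogeneous on an open convex cone, then $\Psi(\xi')\leq\nabla\Psi(\xi)\cdot\xi'$ for all $\xi,\xi'$ in the cone, with equality at $\xi'=\xi$. The off-diagonal entries of $\bA$ are non-positive. Hence, if the cone contains the points $\{\xi_n\}_{n\in\mcP}$ and the all-ones vector,
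\begin{equation}\label{eq:transfer}
\sum_mA_{nm}\Psi(\xi_m)\geq\nabla\Psi(\xi_n)\cdot\sum_mA_{nm}\xi_m
\qquad\text{and}\qquad \nabla\Psi(\xi_n)\cdot\bone\geq\Psi(\bone).
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{le:hv}]
The set $\mathcal S:=\{\bw>\bzero:\bF(\bw)\leq\bzero\}$ is bounded, since its elements satisfy $\bw^\top\bG\bw\leq\bk^\top\bw-\bone^\top\bp$. It is closed under entry-wise maxima, since $F_n$ is non-increasing in $w_m$ for $m\neq n$. Its entry-wise supremum $\vhv$ is thus the limit of a non-decreasing sequence in $\mathcal S$, and belongs to $\mathcal S$. If $F_n(\vhv)<0$, a small increase of the $n$-th entry would stay in $\mathcal S$. Therefore $\bF(\vhv)=\bzero$. By the Perron--Frobenius theorem, the least eigenvalue of $\bJ$ has an eigenvector $\bz>\bzero$. If that eigenvalue were negative, $\vhv+\epsilon\bz$ would lie in $\mathcal S$ for small $\epsilon>0$, a contradiction.
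\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:compare}]
The step sizes are treated as given numbers, however they were selected.

\emph{Step 1: A family of cones.} For $\xi=(w,x,y_0,\ldots,y_{t-1})\in\mathbb R^{t+2}$ and $r\in[0,1]$, define recursively for $j<t$
\[
X_0(r):=x,\qquad Y_j(r):=y_j-\int_0^r\frac{w^2\,dr'}{2X_j(r')},\qquad X_{j+1}:=(1-\theta_j)X_j+\theta_jY_j,
\]
and set
\[
\Phi_t(\xi):=\int_0^1\frac{w^2\,dr}{2X_t(r)} .
\]
These functions are considered on the sets
\[
\mcK_0:=\{(w,x):w,x>0\},\qquad \mcK_{t+1}:=\{(\xi,y_t):\xi\in\mcK_t,\ y_t>\Phi_t(\xi)\}.
\]
The following claims hold by induction on $t$. The set $\mcK_t$ is an open convex cone. On it, $X_0(r),\ldots,X_t(r)$ and $Y_0(r),\ldots,Y_{t-1}(r)$ are positive, smooth, homogeneous, and concave in $\xi$, and non-decreasing in every coordinate other than $w$. The function $\Phi_t$ is smooth, homogeneous, and convex, and non-increasing in those coordinates. Indeed, the inductive step only uses that $w^2/X$ is jointly convex and decreasing in $X>0$, and that $Y_t(r)\geq y_t-\Phi_t(\xi)>0$ on $\mcK_{t+1}$.

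At the all-ones vector we have $X_0(r)>\sqrt{1-r}$ on $(0,1]$. If $X_j$ has this property, then $Y_j(r)>1-\frac12\int_0^r(1-r')^{-1/2}dr'=\sqrt{1-r}$, so $X_{j+1}$ has it too. Consequently $\bone\in\mcK_t$ and $\Phi_t(\bone)<1$ for all $t$.

\emph{Step 2: An identity.} Write $x_j:=X_j(0)$ and $V(\xi):=(1/w,0,1/x_0,\ldots,1/x_{t-1})$. We claim that on $\mcK_t$
\begin{equation}\label{eq:flow}
\nabla\Phi_t(\xi)\cdot V(\xi)=1/x_t .
\end{equation}
For $\rho\in[0,1)$, let $\xi(\rho):=(w\sqrt{1-\rho},x,Y_0(\rho),\ldots,Y_{t-1}(\rho))$. By induction on $j$ and a change of variables, the functions attached to $\xi(\rho)$ are $X_j(\rho+(1-\rho)r)$ and $Y_j(\rho+(1-\rho)r)$. Thus $\xi(\rho)\in\mcK_t$ and $\Phi_t(\xi(\rho))=\int_\rho^1w^2/(2X_t(r))\,dr$. Differentiating at $\rho=0$, where $\xi'(0)=-\frac{w^2}{2}V(\xi)$, gives \eqref{eq:flow}.

\emph{Step 3: The history of each bus lies in the cone.} Let $\bkap:=\bk+2\bs\bw$ and $\bpi:=\bp+\bs\bw^2$. Using \eqref{eq:pf}, and $\bv_j\geq2\bw-\bw^2/\bv_j$ whenever $\bv_j>\bzero$, we get
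\begin{equation}\label{eq:system}
\bA\bw=\bkap-\bpi/\bw,\qquad \bA\bv_0\geq\bkap,\qquad \bA\by_j\geq\bkap-\bpi/\bv_j .
\end{equation}
We show by induction that $\xi_n:=(w_n,v_{0,n},y_{0,n},\ldots,y_{t-1,n})\in\mcK_t$ for all $n$. This holds for $t=0$ because $\bv_0\geq\bA^{-1}\bkap>\bzero$. Suppose it holds for $t$. At $\xi_n$ we have $x_j=v_{j,n}>0$ for all $j\leq t$. So $\by_t$ is defined, and \eqref{eq:system} gives
\begin{equation}\label{eq:history}
\sum_mA_{nm}\xi_m\geq\kappa_n\bone-\pi_nV(\xi_n)
\end{equation}
with equality in the first coordinate. All other coordinates of $\nabla\Phi_t$ are non-positive. Set $\phi_n:=\Phi_t(\xi_n)$. Applying \eqref{eq:transfer} to $-\Phi_t$, together with \eqref{eq:history}, \eqref{eq:flow}, and $\kappa_n\geq0$, yields
\[
(\bA\bphi)_n\leq\nabla\Phi_t(\xi_n)\cdot\big(\kappa_n\bone-\pi_nV(\xi_n)\big)\leq\kappa_n\Phi_t(\bone)-\pi_n/v_{t,n}.
\]
Subtracting this from the last inequality of \eqref{eq:system} at $j=t$ cancels the injections:
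\[
\bA(\by_t-\bphi)\geq(1-\Phi_t(\bone))\,\bkap\gneq\bzero .
\]
Hence $\by_t>\bphi$, which completes the induction and proves positivity.

\emph{Step 4: The two bounds.} Fix a bus and drop its index. By construction, all $X_j$ and $Y_j$ are non-increasing in $r$. Thus $y_j>\Phi_j\geq w^2/(2x_j)$, which is \eqref{eq:product}. Moreover $Y_j'=-w^2/(2X_j)$ is non-increasing, so all $Y_j$ and $X_j$ are concave in $r$. It follows that $(1-r)x_j\leq X_j(r)\leq x_j$, and $L_j:=\int_0^1\log X_j\,dr$ lies in $[\log x_j-1,\log x_j]$. Next,
\[
\int_0^1\frac{Y_j}{X_j}\,dr=-\frac{2}{w^2}\int_0^1Y_jY_j'\,dr\leq\frac{y_j^2}{w^2}.
\]
Since $\log(X_{j+1}/X_j)\leq\theta_j(Y_j/X_j-1)$, we obtain $L_{j+1}-L_j\leq\theta_j(y_j^2/w^2-1)$. Summing over $t\leq j<t'$ proves \eqref{eq:window}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:limit}]
\emph{i)} All iterates are positive by \eqref{eq:product}. The last inequality of \eqref{eq:system} does not require $\bw$ to be a solution. Combined with $\bone/\bv_t\leq2\by_t/\bw^2$, it gives
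\[
\by_t\geq\big(\bA+2\diag(\bpi_+/\bw^2)\big)^{-1}\bkap>\bzero .
\]
Each $\bv_t$ is a convex combination of $\bv_0,\by_0,\ldots,\by_{t-1}$, so all iterates are bounded below by some $\ba>\bzero$. Let $\bb\geq\bv_0$ be a multiple of $\bZ\bone$ with $\bG\bb\geq\bk+\bp_-/\ba$. If $\bv_t\leq\bb$, then $\bA\by_t\leq\bG\bb+\bs\bb=\bA\bb$. Hence $\by_t\leq\bb$ and $\bv_{t+1}\leq\bb$.

\emph{ii)} By claim \emph{i)} and $\bF(\bv_t)=-\bA\be_t\to\bzero$, every limit point $\bx$ of $\{\bv_t\}$ is a PF solution, so $\bx\leq\bw=\vhv$. Suppose that $x_n<w_n$ for some $n$, and let $\bv_t\to\bx$ along a subsequence. Because $\be_t\to\bzero$, the vectors $\bv_{t+j}$ and $\by_{t+j}$ also tend to $\bx$ for each fixed $j$. Taking $t'=t+N$ in \eqref{eq:window} gives in the limit $N(\inf_t\theta_t)(x_n^2/w_n^2-1)\geq-1$. This is false for large $N$, so $\bx=\vhv$.
\end{IEEEproof}

\section{}\label{app:B}
In this appendix $\bs=\bzero$, $\bA=\bG$, $\theta_t=1$, and $\bw:=\vhv$. Note that $\bd>\bzero$ since $\bk\gneq\bzero$.

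\begin{IEEEproof}[Proof of Lemma~\ref{le:margin}]
Let $\bw'$ be a PF solution for $\bp':=\bp+\bp_+/24$. Then $\bF(\bw')\leq\bzero$, so $\bw$ exists and $\bw\geq\bw'$ by Lemma~\ref{le:hv}. If $\bp_+=\bzero$, \eqref{eq:margin} is trivial, so assume otherwise. If $w_n=w_n'$, subtracting the two PF equations at bus $n$ gives $-\sum_mg_{nm}(w_m-w_m')=(p_n'-p_n)/w_n$. The left side is non-positive and the right side is non-negative, so both vanish. By connectivity this would force $\bp'=\bp$. Hence $\rho_n:=w_n'/w_n\in(0,1)$ for all $n$.

Let $\psi(\rho):=(1-\rho^2)^{5/4}$ on $(0,2/3]$, continued by its tangent line for $\rho>2/3$. This function is continuously differentiable and concave, because on the first piece $\psi''$ has the sign of $3\rho^2-2$. The tangent line vanishes at $\rho=1$, and
\[
\Lambda(\rho):=-\frac{\psi'(\rho)}{\psi(\rho)}=\frac{5\rho}{2(1-\rho^2)}\ \text{ on }(0,\tfrac23],\qquad \Lambda(\rho)=\frac1{1-\rho}\ \text{ on }[\tfrac23,1).
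\]
The function $\Psi(w,w'):=w\psi(w'/w)$ is concave and homogeneous on the positive quadrant, with $\Psi(1,1)=0$ and gradient $(\psi-\rho\psi',\psi')$. Set $z_n:=\Psi(w_n,w_n')>0$. From \eqref{eq:transfer}, $k_n\geq0$, and the two PF equations,
\[
(\bG\bz)_n\geq-(\psi-\rho_n\psi')\frac{p_n}{w_n}-\psi'\frac{p_n'}{w_n'}=\frac{z_n}{w_n^2}(S_n-p_n),\qquad S_n:=\Lambda(\rho_n)\frac{p_n'-p_n\rho_n^2}{\rho_n}.
\]
We claim that $S_n\geq\frac52p_n$. For $\rho_n\leq2/3$ this follows from $p_n'\geq p_n$. For $\rho_n>2/3$ and $p_n\leq0$, we have $S_n=p_n(1+\rho_n)/\rho_n$ and $(1+\rho_n)/\rho_n<5/2$. For $\rho_n>2/3$ and $p_n>0$, the claim reads $\frac{25}{24}-\rho_n^2\geq\frac52\rho_n(1-\rho_n)$, that is, $\frac32(\rho_n-\frac56)^2\geq0$. Therefore $\big(\bG-\frac32\diag(\bp/\bw^2)\big)\bz\geq\bzero$, and \eqref{eq:ground} gives \eqref{eq:margin}.
\end{IEEEproof}

Lemma~\ref{le:secant} will be obtained by summing an inequality in four variables over the lines. Let $\lambda:=2/3$ and $\mu:=3/4$. On the open convex cone $\mcC:=\{\zeta=(f,w,u,y):w,u>0,\ y>w^2/(2u)\}$, define
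\[
\phi:=\frac{w^2}{2u},\quad \sigma:=y-\phi,\quad \tau:=\frac{\phi}{y}\in(0,1),\quad a:=1+\mu\tau,\quad \gamma:=1-\mu\tau,\quad \chi:=f\sqrt{\frac{a}{1+\lambda}},
\]
and the vector field
\[
\omega:=f\,\nabla f+\frac{f^2}{y}\nabla y-\frac{\gamma f^2}{\sigma}\nabla\sigma-\frac{\chi^2}{w}\nabla w .
\]
Both $\chi$ and $\omega$ are smooth and homogeneous, and they vanish when $f=0$. The splitting $2f^2=af^2+\gamma f^2$ is patterned after IMS localization for Schr\"odinger operators~\cite{CFKS}.

\begin{lemma}\label{le:edge}
For all $\zeta,\zeta'\in\mcC$, it holds that $\big(\omega(\zeta)-\omega(\zeta')\big)\cdot(\zeta-\zeta')\geq\lambda\big(\chi(\zeta)-\chi(\zeta')\big)^2$.
\end{lemma}

\begin{IEEEproof}
Traverse the segment from $\zeta'$ to $\zeta$ at constant velocity in unit time. Dots denote time derivatives, and $\hat z:=\dot z/z$ for any quantity $z$. Let $Q$ be the time derivative of $\omega\cdot\dot\zeta$ minus $\lambda\dot\chi^2$. By integration and the Cauchy--Schwarz inequality, it suffices to show that $Q\geq0$ at every point of $\mcC$ and for every velocity. By continuity we may assume $f\neq0$.

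Put $r:=1-\tau$. Using $\ddot\sigma=-2\phi(\hat\phi-\hat w)^2$ and $\dot\gamma=-\dot a$, differentiation gives
\[
\frac{Q}{f^2}=\hat f^2+(2\hat f-\hat y)\hat y-\gamma(2\hat f-\hat\sigma)\hat\sigma+\dot a\hat\sigma+\frac{2\gamma\tau}{r}(\hat\phi-\hat w)^2-\frac{a}{1+\lambda}\big[(2\hat\chi-\hat w)\hat w+\lambda\hat\chi^2\big].
\]
Complete the squares, using $a+\gamma=2$ and $\hat\chi=\hat f+\dot a/(2a)$. This yields $Q/f^2=Q_1+Q_2$ with
\begin{align*}
Q_1&:=\gamma(\hat f-\hat\sigma)^2-\dot a(\hat f-\hat\sigma)-\frac{\dot a^2}{4a}-(\hat f-\hat y)^2,\\
Q_2&:=\frac{a}{1+\lambda}(\hat\chi-\hat w)^2+\frac{2\gamma\tau}{r}(\hat\phi-\hat w)^2\ \geq\ T^2\Big(\frac{1+\lambda}{a}+\frac{r}{2\gamma\tau}\Big)^{-1},
\end{align*}
where $T:=\hat\chi-\hat\phi$ and the inequality follows by minimizing over $\hat w$.

To bound $Q_1$, let $W:=\hat f-\hat y$, $D:=\hat\phi-\hat\sigma$, $\nu:=1-\mu$, and $\eta:=\mu^2r^2/(4a)$. From $\hat y=r\hat\sigma+\tau\hat\phi$ we get
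\[
\hat f-\hat\sigma=W+\tau D,\qquad \dot a=\mu\tau rD,\qquad W=T+\frac{r(a+1)}{2a}D .
\]
Substituting these relations,
\[
Q_1/\tau=-\mu W^2+(2\nu+\mu r)WD+\tau(\nu-\eta)D^2=-\mu T^2+C_1TD+C_2D^2,
\]
where $C_1:=2\nu-\mu r/a$ and $C_2:=[\nu(a+r)+\eta\tau]/a>0$. Expanding shows that $\mu C_2+C_1^2/4=\nu+\eta$. Minimizing over $D$ therefore gives $Q_1\geq-\tau(\nu+\eta)T^2/C_2$. So $Q\geq0$ provided that
\[
\tau\Big(\frac{1+\lambda}{a}+\frac{r}{2\gamma\tau}\Big)\leq\frac{C_2}{\nu+\eta}.
\]
Multiply by $a$, subtract $\tau$, and use $a+r-\tau=2r+\mu\tau$. The requirement becomes
\begin{equation}\label{eq:scalar}
L\,\eta/\nu\leq2r+\mu\tau-L,\qquad\text{where } L:=\lambda\tau+\frac{ar}{2\gamma}.
\end{equation}
For our constants, $a=(7-3r)/4$ and $\gamma=(1+3r)/4$, so that
\[
L=\frac{4+29r-21r^2}{6(1+3r)},\qquad \frac{\eta}{\nu}=\frac{9r^2}{4(7-3r)},\qquad 2r+\mu\tau-L=\frac{1-16r+87r^2}{12(1+3r)} .
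\]
We have $4+29r-21r^2\leq4(7-3r)$, because $21r^2-41r+24$ has negative discriminant. Hence $L\eta/\nu\leq18r^2/(12(1+3r))$. Now \eqref{eq:scalar} follows from $1-16r+69r^2=(1-8r)^2+5r^2>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:secant}]
Fix $t$ and keep the notation of the proof of Lemma~\ref{le:compare}. Now $\bkap=\bk$, $\bpi=\bp$, and \eqref{eq:history} holds with equality. On $\mcK_t$, define
\[
U(\xi):=\Big(\int_0^1\frac{dr}{X_t(r)}\Big)^{-1}=\min\Big\{\int_0^1z^2X_t\,dr:\ \int_0^1z\,dr=1\Big\}.
\]
The minimum is over continuous functions $z$, and the equality follows from the Cauchy--Schwarz inequality. Thus $U$ is smooth, homogeneous, and concave, and $\Phi_t=w^2/(2U)$.

Given any real vector $\bef$, set
\[
\zeta_n:=(f_n,w_n,U(\xi_n),v_{t+1,n}),\qquad \zeta_*:=(0,1,U(\bone),1),\qquad \Delta_n:=\sum_mG_{nm}\zeta_m-k_n\zeta_* .
\]
The points $\zeta_n$ and $\zeta_*$ lie in $\mcC$, since $v_{t+1,n}>\Phi_t(\xi_n)$ and $1>\Phi_t(\bone)$. Let $\chi_n:=\chi(\zeta_n)$. We bound $\Omega:=\sum_n\omega(\zeta_n)\cdot\Delta_n$ from both sides.

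The first, second, and fourth coordinates of $\Delta_n$ are $(\bG\bef)_n$, $-p_n/w_n$, and $-p_n/v_{t,n}$. By \eqref{eq:transfer} and \eqref{eq:history}, the third is at least $-p_n\nabla U(\xi_n)\cdot V(\xi_n)$. Since $\sigma$ increases with $u$, the chain rule and \eqref{eq:flow} give
\[
\nabla\sigma(\zeta_n)\cdot\Delta_n\geq-p_n\big(1/v_{t,n}-\nabla\Phi_t(\xi_n)\cdot V(\xi_n)\big)=0 .
\]
The coefficient of $\nabla\sigma$ in $\omega$ is non-positive, so
\begin{equation}\label{eq:upper}
\Omega\leq\bef^\top\bG\bef-\sum_n\frac{p_nf_n^2}{v_{t,n}v_{t+1,n}}+\sum_n\frac{p_n\chi_n^2}{w_n^2}.
\end{equation}

For the lower bound, apply \eqref{eq:ground} with $\bB=\bG$ and $\bz=\bd$ to each of the four coordinates. Let $\bar\zeta_n:=\zeta_n/d_n$. By homogeneity and $\omega(\zeta_*)=0$,
\[
\Omega=\sum_{n<m}g_{nm}d_nd_m\big(\omega(\bar\zeta_n)-\omega(\bar\zeta_m)\big)\cdot(\bar\zeta_n-\bar\zeta_m)+\sum_nk_nd_n\big(\omega(\bar\zeta_n)-\omega(\zeta_*)\big)\cdot(\bar\zeta_n-\zeta_*).
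\]
All weights are non-negative. Apply Lemma~\ref{le:edge} to each term, noting that $\chi(\bar\zeta_n)=\chi_n/d_n$ and $\chi(\zeta_*)=0$. A second use of \eqref{eq:ground}, followed by \eqref{eq:margin}, gives
\[
\Omega\geq\tfrac23\bchi^\top\bG\bchi\geq\sum_np_n\chi_n^2/w_n^2 .
\]
Comparing with \eqref{eq:upper} shows that $\sum_np_nf_n^2/(v_{t,n}v_{t+1,n})\leq\bef^\top\bG\bef$, as claimed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Claim \emph{i)} follows from Lemmas~\ref{le:hv}--\ref{le:limit}, because convergence of the iterates implies $\be_t\to\bzero$.

For claim \emph{ii)}, Lemma~\ref{le:margin} provides $\vhv$ and \eqref{eq:margin}. Subtracting consecutive iterations gives
\[
\be_{t+1}=\bM_t\be_t,\qquad \bM_t:=\bZ\diag\big(\bp/(\bv_t\bv_{t+1})\big).
\]
Matrix $\bM_t$ is self-adjoint for the inner product defined by $\bG$. Its eigenvalues are at most $1$ by Lemma~\ref{le:secant}. For every positive pair $(\bx,\by)$ with $\by=\bh(\bx)$, the matrix $\bG+\diag(\bp/(\bx\by))$ maps $\by$ to $\bk\gneq\bzero$, and is therefore positive definite. By claim \emph{i)}, the pairs $(\bv_t,\bv_{t+1})$ lie in a compact set of such pairs. Hence there is an $\epsilon>0$ such that all eigenvalues of all $\bM_t$ lie in $[-1+\epsilon,1]$.

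Every $z$ in this interval satisfies $1-z^2\geq\frac\epsilon2(1-z)^2$, so
\[
\|\be_t\|_{\bG}^2-\|\be_{t+1}\|_{\bG}^2\geq\tfrac{\epsilon}{2}\|\be_t-\be_{t+1}\|_{\bG}^2 .
\]
The step lengths are thus non-increasing, and $\be_{t+1}-\be_t\to\bzero$. For each fixed $N$ it follows that $\bv_{t+N}-\bv_t-N\be_t\to\bzero$. Since the iterates are bounded and $N$ is arbitrary, $\be_t\to\bzero$. Lemma~\ref{le:limit} now gives $\bv_t\to\vhv$. Finally, $\bM_t$ tends to $\bZ\diag(\bp/\vhv^2)$, the Jacobian of $\bh$ at $\vhv$. Its eigenvalues lie in $[-1+\epsilon,2/3]$, which gives the stated rate.
\end{IEEEproof}

\section{}\label{app:C}
\begin{IEEEproof}[Proof of Theorem~\ref{th:exact}]
If test \emph{s1)} is passed, then $\by_t>\bzero$ and $E$ is defined between $\bv_t$ and $\by_t$. Step \emph{s2)} then terminates, because $\nabla E(\bv_t)^\top\be_t=-\|\be_t\|_{\bA}^2$.

Suppose first that the solver never stops. By Lemma~\ref{le:limit} with $\bw=\ulv$, all $\bv_t$ and $\by_t$ lie in a compact box of positive vectors. On this box $E$ is bounded and $\nabla^2E\preceq C\bA$ for some $C>0$. Every $\theta\leq\min\{1,1/C\}$ is then accepted in \emph{s2)}, so $\inf_t\theta_t>0$. Summing the decrements of $E$ gives $\be_t\to\bzero$. All limit points of $\{\by_t\}$ are thus PF solutions. In particular, $\vhv$ exists and $\limsup_t\by_t\leq\vhv$. If some entry of $\vhv$ were below the corresponding entry of $\ulv$, that entry of the sum in \emph{s3)} would tend to $-\infty$, while the right side stays bounded. Hence $\vhv\geq\ulv$. This proves claim \emph{ii)}.

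Now let a PF solution $\bv\geq\ulv$ exist. Then $\ulv\leq\vhv\leq\olv$, so Lemma~\ref{le:compare} applies with $\bw=\vhv$. Bounds \eqref{eq:product} and \eqref{eq:window} imply that tests \emph{s1)} and \emph{s3)} are always passed. By the previous paragraph and Lemma~\ref{le:limit}, $\bv_t\to\vhv$.

Next, $(2\bA-\bJ)\vhv=\bk+2\bs\vhv\gneq\bzero$, so $2\bA-\bJ\succ\bzero$. Since $\nabla^2E(\vhv)=\bJ$, a Taylor expansion gives
\[
E(\bv_t+\be_t)-E(\bv_t)=-\tfrac12\be_t^\top(2\bA-\bJ)\be_t+o(\|\be_t\|_{\bA}^2).
\]
For large $t$ this is at most $-\|\be_t\|_{\bA}^3$, and so $\theta_t=1$. The unit-step mapping has Jacobian $\bI-\bA^{-1}\bJ$ at $\vhv$. If $\bJ$ is nonsingular, Lemma~\ref{le:hv} gives $\bzero\prec\bJ\prec2\bA$. The spectral radius of the Jacobian is then less than one, and convergence is linear.
\end{IEEEproof}

\section{}\label{app:D}
\begin{IEEEproof}[Proof of Theorem~\ref{th:contraction}]
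All entries of $\bZ$ are positive, so the hypotheses give $\ba>\bell$ and $\alpha<1$. If $\bv\geq\bell$, then $\bell\leq\bh(\bv)\leq\bb$. If also $\bv\leq\bb$, then $\bh(\bv)\geq\ba$. Thus $\bh$ maps $[\ba,\bb]$ into itself, and every $\bv_0\geq\bell$ enters this box within two iterations.

For $\bv\in[\ba,\bb]$, the definition of $\alpha$ and \eqref{eq:floor} give
\[
\bZ\,\frac{(\bp_++\bp_-)(\bv-\bell)}{\bv^2}\leq\alpha\,\bZ\Big(\frac{\bp_+(\bv-\bell)}{\bell\bv}+\frac{\bp_-}{\bv}\Big)\leq\alpha\big(\bh(\bv)-\bell\big).
\]
In the coordinates $\log(\bv-\bell)$, the set $[\ba,\bb]$ is again a box, and the last display says that the Jacobian of $\bh$ has absolute row sums at most $\alpha$. So $\bh$ contracts $\delta$ by the factor $\alpha$ on $[\ba,\bb]$. By the Banach fixed-point theorem it has a unique fixed point there, which is the only PF solution $\bv\geq\bell$. By Lemma~\ref{le:hv}, $\vhv$ exists and dominates this fixed point, so the two coincide.
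\end{IEEEproof}

\end{document}
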